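\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{A short proof of the semi-circular law for random Helson matrices with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,X_2,\dots$ be independent copies of a real random variable $X$ of variance one, and let $H_n$ be the $n\times n$ matrix whose $(i,j)$ entry is $X_{i\cdot j}$. Qiu and Zhen proved that, if $X\in L^{2+\varepsilon}$ for some $\varepsilon>0$, the spectral measure of $H_n/\sqrt n$ almost surely converges weakly to the semi-circular law.

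We give a short proof based on one first-order expansion of the resolvent. It involves no moment combinatorics and no reduction to bounded or Gaussian entries, and it needs only $\Var(X)=1$. The method also extends their theorem on symmetric, coordinatewise injective patterns of small dimension from bounded entries to entries of finite variance.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A Helson matrix is a matrix whose $(i,j)$ entry depends only on the product $ij$. Such matrices represent Hankel forms on the Hardy space of Dirichlet series \cite{Helson}. Their operator theory has been developed alongside that of ordinary Hankel matrices, whose entries depend on $i+j$ (see e.g.\ \cite{PP}).

With random entries the two patterns behave differently. The limiting spectral measure of random Hankel matrices has unbounded support \cite{BDJ}, as does that of several other classical patterns \cite{Bose}. In contrast, Qiu and Zhen \cite{QZ} showed that random Helson matrices with a finite $(2+\varepsilon)$-th moment obey Wigner's semi-circular law \cite{Wigner}. They reduce to bounded entries by a strong law for weighted sums and estimates on the multiplication table. They then compute moments by analysing partition words, and control errors and fluctuations by two circuit counts from \cite{BDJ}.

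Two general theories also apply to this model. Schenker and Schulz-Baldes \cite{SSB} count crossing and non-crossing partitions for matrices with dependent entries. With the divisor bound, their theorem gives convergence of the expected moments of centered Helson matrices whose entries have moments of all orders. The standard Gaussian case is likewise covered by the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel \cite[Theorem 2.10 and Example 3.7]{BBvH}. Other distributions can be compared with the Gaussian one through the universality principles of Brailovskaya and van Handel \cite{BvH}, to which Tropp \cite{Tropp} has given a more elementary approach.

The proof below needs neither partitions nor a comparison model. Apart from linear algebra and the Borel--Cantelli lemma, its tools are the Efron--Stein inequality and the basic properties of the Stieltjes transform.

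\subsection{Statement of the main results}

Write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. A real symmetric $n\times n$ matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ has spectral measure $\widehat\mu(A)=\frac1n\sum_j\delta_{\lambda_j}$. The semi-circular law $\gamma_{sc}$ has density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. From one sequence $X_1,X_2,\dots$ of independent copies of $X$ we form the random Helson matrices
\[
H_n=[X_{i\cdot j}]_{1\le i,j\le n},\qquad n\in\N .
\]

\begin{theorem}\label{thm-main}
If $X$ is a real random variable with $\Var(X)=1$, then almost surely $\widehat\mu(H_n/\sqrt n)\to\gamma_{sc}$ weakly.
\end{theorem}

This contains \cite[Theorem 1.1]{QZ}, which assumes in addition that $\E|X|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$. Whether the second moment suffices was left open in \cite[Section 1.3]{QZ}.

Multiplication can be replaced by a map $S\colon\N^2\to\mathcal I$ into any set of labels. Take independent copies $(X_k)_{k\in\mathcal I}$ of $X$ and put $H_n^S=[X_{S(i,j)}]_{1\le i,j\le n}$. Let $m_k=m_k(n)$ be the number of $(i,j)\in[n]^2$ with $S(i,j)=k$, and set
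\[
\kappa_n=\frac1{n^3}\sum_k m_k^2=\frac{\#\{(a,b,c,d)\in[n]^4: S(a,b)=S(c,d)\}}{n^3}.
\]
The \emph{$C$-condition} of \cite{QZ} has three parts:
\begin{enumerate}
\item[(C1)] $S$ is symmetric;
\item[(C2)] $S$ is injective in each variable when the other is fixed;
\item[(C3)] $S$ has small dimension, meaning that $\kappa_n\to0$.
\end{enumerate}

\begin{theorem}\label{thm-gen}
If $S$ satisfies the $C$-condition and $X$ is a real random variable with $\Var(X)=1$, then almost surely $\widehat\mu(H_n^S/\sqrt n)\to\gamma_{sc}$ weakly.
\end{theorem}

For bounded $X$ this is \cite[Theorem 1.2]{QZ}.

\subsection{Outline of the proofs}

Write $H_n^S/\sqrt n=\sum_kX_kB_k$ with deterministic matrices $B_k$. Let $G$ be its resolvent at $z$, and put $\Phi(M)=\sum_kB_kMB_k$.

\begin{itemize}
\item {\bf Step 1. Linearization (Lemma~\ref{lem-lin}).} The effect of the $k$-th variable on $G$ is a multiple of $GB_kG$, up to an error that is small by dominated convergence.

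\item {\bf Step 2. The average spectral measure (Proposition~\ref{prop-mean}).} Step 1 shows both that $I+z\,\E G\approx-\E[\Phi(G)G]$ and that $\Phi(G)$ is nearly deterministic. Since $\Phi(I)=I$, this forces $\E G$ to be close to $g(z)I$, where $g$ is the Stieltjes transform of $\gamma_{sc}$.

\item {\bf Step 3. Almost sure convergence (Propositions~\ref{prop-red} and \ref{prop-var}).} Because the matrices are nested, it suffices to let $n$ run through geometric sequences. Along these a variance bound is enough.
\end{itemize}

The scheme of Step 2, a self-consistent equation closed by a variance estimate, is well established. See \cite{KKP} for the scalar equation, \cite{HT} for its matrix version in the Gaussian case, and \cite{AEK} for correlated entries. Replacing one variable by an independent copy is a device of Stein's method \cite{Stein}, also used in \cite{Tropp}. Step 3 borrows the monotonicity argument in Etemadi's proof of the strong law of large numbers \cite{Etemadi}. Our contribution is to observe that, in the Hilbert--Schmidt norm, a single expansion does all the work under a second moment, and that the fluctuations of $\Phi(G)$ are governed by the very quantity $\kappa_n$ in (C3).

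\subsection{Discussion on the assumptions}

\begin{itemize}
\item {\bf 1. The $C$-condition.} Conditions (C1) and (C2) make $\Phi$ a contraction that fixes $I$. The squares of the coefficients of the linear map $\Phi$ add up to $n\kappa_n$, so (C3) says that $\Phi$ is small in most directions. This replaces the counting of non-Catalan words.

\item {\bf 2. The moment condition.} Resolvents are bounded whatever the size of the entries. For this reason no moment beyond the second appears.
\end{itemize}

\section{Preliminaries}

For a complex $n\times n$ matrix $M$, let $\tr M=\frac1n\sum_iM_{ii}$ be the \emph{normalized} trace, $\|M\|$ the operator norm, and $\|M\|_2=(\tr M^*M)^{1/2}$. Then $|\tr M|\le\|M\|_2$ and $\|UMV\|_2\le\|U\|\,\|M\|_2\,\|V\|$.

\subsection{The Stieltjes transform}\label{sec-st}

The Stieltjes transform of a probability measure $\mu$ on $\R$ is $\int(x-z)^{-1}d\mu(x)$, where $\im z>0$. For $\widehat\mu(A)$ it equals $\tr(A-zI)^{-1}$. For $\gamma_{sc}$ we denote it by $g=g(z)$; it satisfies
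\begin{equation}\label{eq-g}
1+zg+g^2=0 .
\end{equation}
Probability measures converge weakly to $\gamma_{sc}$ as soon as their transforms converge to $g$ at the points $z=\mathrm{i}y$ with $y\ge2$ rational. This is the Stieltjes continuity theorem \cite[Theorem 2.4.4]{AGZ} combined with Vitali's theorem.

We therefore always take $\im z\ge2$. Then $|g|\le\frac12$, and $\|(A-zI)^{-1}\|\le\frac12$ for every real symmetric $A$.

\subsection{Counting eigenvalues}\label{sec-count}

The number of eigenvalues of a real symmetric matrix $A$ in $(-\infty,t]$ is the largest dimension of a subspace on which $\langle Av,v\rangle\le t\langle v,v\rangle$. Hence this number cannot increase when we pass to a principal submatrix, and it changes by at most one under a symmetric perturbation of rank one.

Subtracting $\E X$ from every entry is a perturbation of rank at most one, so it does not affect the limit of the spectral measures. \emph{From now on we assume that $\E X=0$ and $\E X^2=1$.}

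\subsection{The Efron--Stein inequality}

Let $Z$ be a bounded function of finitely many independent variables $X_k$. For each $k$, let $Z_k$ be a bounded function of the variables other than $X_k$. Then \cite[Theorem 3.1]{BLM}
\begin{equation}\label{eq-ES}
\Var(Z):=\E|Z-\E Z|^2\le\sum_k\E|Z-Z_k|^2 .
\end{equation}
Summing over real coordinates gives the same inequality for complex $Z$, and for matrices with the norm $\|\cdot\|_2$.

\section{Some estimates on the pattern and the resolvent}

In this section and the next, $S$ satisfies (C1) and (C2). For a given $n$, the index $k$ runs over the finite set $S([n]^2)$.

\subsection{The matrices associated to a map $S$}

Let $B_k$ be the symmetric $n\times n$ matrix with entry $n^{-1/2}$ where $S(i,j)=k$ and $0$ elsewhere. A label occurs at most once in each row and column. So $nB_k^2$ is the diagonal projection onto the $m_k$ rows containing the label $k$. Since every row contains exactly $n$ labels, we obtain (cf.\ \cite[Example 3.7]{BBvH})
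\begin{equation}\label{eq-B}
\sum_kB_k^2=I,\qquad \|B_k\|=n^{-1/2},\qquad \operatorname{rank}B_k=m_k\le n .
\end{equation}
For any matrix $Q$ we have $\tr(QB_k)=n^{-3/2}\sum_{S(i,j)=k}Q_{ij}$. The triangle inequality, and the Cauchy--Schwarz inequality with $m_k\le n$, give respectively
\begin{equation}\label{eq-tr}
|\tr(QB_k)|\le\frac{m_k}{n^{3/2}}\|Q\|,\qquad \sum_k|\tr(QB_k)|^2\le\frac1n\|Q\|_2^2 .
\end{equation}
Recall that $\Phi(M)=\sum_kB_kMB_k$. By \eqref{eq-B}, $\Phi(I)=I$.

\begin{lemma}\label{lem-Phi}
For all complex $n\times n$ matrices $M_k$, $M$ and $U$ with $\|U\|\le1$,
\begin{enumerate}
\item[\rm(i)] $\|\sum_kB_kM_k\|_2^2\le\sum_k\|M_k\|_2^2$;
\item[\rm(ii)] $\|\Phi(M)\|_2\le\|M\|_2$;
\item[\rm(iii)] $\sum_k\|\Phi(UB_kU)\|_2^2\le\kappa_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_kB_k^2=I$, the block row formed by the $B_k$ has operator norm one. This is (i). Taking $M_k=MB_k$ gives (ii), because $\sum_k\|MB_k\|_2^2=\|M\|_2^2$.

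The $(a,d)$ entry of $\Phi(M)$ is $\tr(Q^{ad}M)$, where $Q^{ad}$ has $(c,b)$ entry $1$ if $S(a,b)=S(c,d)$ and $0$ otherwise. The second inequality in \eqref{eq-tr} therefore yields
\[
\sum_k\|\Phi(UB_kU)\|_2^2=\frac1n\sum_{a,d}\sum_k|\tr(UQ^{ad}UB_k)|^2\le\frac1{n^2}\sum_{a,d}\|Q^{ad}\|_2^2=\kappa_n. \qedhere
\]
\end{proof}

\subsection{Linearization of the resolvent}

Fix $z$ with $\im z\ge2$ and put
\[
G=\Big(\sum_kX_kB_k-zI\Big)^{-1},\qquad s_n(z)=\tr G .
\]
Thus $s_n$ is the Stieltjes transform of $\widehat\mu(H_n^S/\sqrt n)$. Let $G_k(t)$ be the matrix $G$ with $X_k$ replaced by $t\in\R$, so that $G_k(X_k)=G$. The resolvent identity reads
\begin{equation}\label{eq-res}
G_k(t)-G_k(u)=-(t-u)\,G_k(t)B_kG_k(u).
\end{equation}
Let $Y$ be one more copy of $X$, independent of everything else, and set
\[
\Delta_k=G_k(Y)-G_k(0)=-Y\,G_k(Y)B_kG_k(0).
\]
Exchanging $X_k$ and $Y$ shows that
\begin{equation}\label{eq-law}
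\big(X_k,\;G-G_k(0)\big)\quad\text{has the same law as}\quad(Y,\;\Delta_k).
\end{equation}
The advantage of the second pair is that $Y$ is independent of $G$ and is the same for all $k$.

\begin{lemma}\label{lem-lin}
Write $\Delta_k=-Y\,GB_kG+R_k$. Then
\[
\sum_k\E\|R_k\|_2^2\le\delta_n^2:=\E\Big[Y^2\min\Big(1,\frac{(|X|+|Y|)^2}{n}\Big)\Big],
\]
and $\delta_n\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq-R}
R_k=Y\big(G-G_k(Y)\big)B_kG+Y\,G_k(Y)B_k\big(G-G_k(0)\big).
\end{equation}
All resolvents have norm at most $\frac12$. Together with \eqref{eq-res}, this bounds the operator norms of both differences in \eqref{eq-R} by
\[
\theta_k=\min\big(1,(|X_k|+|Y|)/\sqrt n\big).
\]
Hence $\|R_k\|_2\le|Y|\theta_k\|B_k\|_2$. Now square, take expectations and use $\sum_k\|B_k\|_2^2=1$. Finally, $\delta_n\to0$ by dominated convergence.
\end{proof}

\section{Proofs of the theorems}

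\subsection{Reduction to geometric subsequences}

\begin{proposition}\label{prop-red}
Suppose that, whenever $\im z\ge2$ and $\rho>1$,
\begin{equation}\label{eq-goal}
\E s_n(z)\to g(z)\qquad\text{and}\qquad\sum_{j\ge0}\Var\big(s_{n_j}(z)\big)<\infty,\quad\text{where } n_j=\lceil\rho^j\rceil .
\end{equation}
Then almost surely $\widehat\mu(H_n^S/\sqrt n)\to\gamma_{sc}$ weakly.
\end{proposition}

\begin{proof}
Let $F_n$ and $F$ be the distribution functions of $\widehat\mu(H_n^S/\sqrt n)$ and $\gamma_{sc}$. By Chebyshev's inequality, the Borel--Cantelli lemma and \S\ref{sec-st}, almost surely $F_{n_j}\to F$ pointwise for every rational $\rho>1$. Fix such an outcome, and let $x\in\R$.

Each $H_n^S$ is a principal submatrix of the next. Counting eigenvalues in $(-\infty,x\sqrt n\,]$ as in \S\ref{sec-count}, we get for $n_j\le n\le n_{j+1}$
\[
n_jF_{n_j}\Big(x\sqrt{n/n_j}\Big)\le nF_n(x)\le n_{j+1}F_{n_{j+1}}\Big(x\sqrt{n/n_{j+1}}\Big).
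\]
Since $n_{j+1}/n_j\to\rho$, both square roots are within $\rho-1$ of $1$ for large $j$. With $h=(\rho-1)|x|$ it follows that
\[
\rho^{-1}F(x-h)\le\liminf_{n}F_n(x)\le\limsup_{n}F_n(x)\le\rho F(x+h).
\]
Let $\rho\downarrow1$ through the rationals and use the continuity of $F$.
\end{proof}

\subsection{Stieltjes transform of the average spectral measure}

\begin{proposition}\label{prop-mean}
For $\im z\ge2$ we have $|\E s_n(z)-g(z)|\le\sqrt{\kappa_n}+2\delta_n$.
\end{proposition}

\begin{proof}
Put $M=\E G$. The variable $X_k$ is centered and independent of $G_k(0)$, so \eqref{eq-law} gives
\[
\E[X_kG]=\E[Y\Delta_k]=-\E[GB_kG]+\E[YR_k].
\]
Multiply on the left by $B_k$ and sum over $k$. As $\sum_kX_kB_kG=I+zG$, we obtain
\begin{equation}\label{eq-dyson}
I+zM+\Phi(M)M=\sum_kB_k\,\E[YR_k]-\E\big[\Phi(G-M)\,G\big].
\end{equation}

We first bound the right side. By the Cauchy--Schwarz inequality, $\|\E[YR_k]\|_2^2\le\E\|R_k\|_2^2$. So the sum over $k$ has $\|\cdot\|_2$-norm at most $\delta_n$, by Lemmas~\ref{lem-Phi}(i) and \ref{lem-lin}. For the last term, apply \eqref{eq-ES} with $Z=\Phi(G)$ and $Z_k=\Phi(G_k(0))$, and use \eqref{eq-law}:
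\[
\big(\E\|\Phi(G-M)\|_2^2\big)^{1/2}\le\Big(\sum_k\E\big\|-Y\Phi(GB_kG)+\Phi(R_k)\big\|_2^2\Big)^{1/2}\le\sqrt{\kappa_n}+\delta_n .
\]
The second inequality is Minkowski's, followed by Lemma~\ref{lem-Phi}(iii) with $U=G$, Lemma~\ref{lem-Phi}(ii) and Lemma~\ref{lem-lin}. Since $\|G\|\le1$, the right side of \eqref{eq-dyson} has $\|\cdot\|_2$-norm at most $\sqrt{\kappa_n}+2\delta_n$.

Now put $D=M-gI$. By \eqref{eq-g} and $\Phi(I)=I$, the left side of \eqref{eq-dyson} equals $(z+g)D+\Phi(D)M$. By Lemma~\ref{lem-Phi}(ii), its $\|\cdot\|_2$-norm is at least
\[
\big(|z|-|g|-\|M\|\big)\|D\|_2\ge\|D\|_2\ge|\tr D|=|\E s_n(z)-g(z)|. \qedhere
\]
\end{proof}

\subsection{Concentration of the Stieltjes transform}

Theorem~\ref{thm-main} needs only part (i) of the next proposition. Part (ii) is for general patterns, where $\kappa_n$ may tend to zero slowly.

\begin{proposition}\label{prop-var}
For $\im z\ge2$ we have
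\begin{enumerate}
\item[\rm(i)] $\Var(s_n(z))\le\kappa_n$;
\item[\rm(ii)] $\Var(s_n(z))\le 6/n+4\,\E\min(n,X^4/n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq-ES} and \eqref{eq-law}, $\Var(s_n(z))\le\E\sum_k|\tr\Delta_k|^2$. The first inequality in \eqref{eq-tr} gives $|\tr\Delta_k|\le|Y|m_kn^{-3/2}$, which proves (i).

For (ii), note that $\kappa_n\le1$, since $m_k\le n$ and $\sum_km_k=n^2$. The matrix $\Delta_k$ has rank at most $m_k$ and norm at most $1$. Thus $|\tr\Delta_k|\le m_k/n$, and
\[
\sum_k|\tr\Delta_k|^2\le n .
\]
Moreover, \eqref{eq-tr} and \eqref{eq-R} give $\sum_k|\tr(GB_kG)|^2\le1/n$ and $|\tr R_k|\le|Y|\theta_km_kn^{-3/2}$. Hence also
\[
\sum_k|\tr\Delta_k|^2\le\frac{2Y^2}{n}+\frac4n\sum_k\frac{m_k^2}{n^3}\,\big(X_k^2Y^2+Y^4\big).
\]
Use the first bound on $\{Y^2>n\}$ and the second on $\{Y^2\le n\}$, and take expectations.
\end{proof}

\subsection{The Helson case and the general case}

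\begin{proof}[Proof of Theorem~\ref{thm-main}]
The map $S(i,j)=ij$ satisfies (C1) and (C2). We bound $\kappa_n$ by a classical count. If $ab=cd$ with $a,b,c,d\in[n]$, write $a/c=d/b=p/q$ in lowest terms and let $h=\max(p,q)$. Then $(a,c)$ and $(d,b)$ are integer multiples of $(p,q)$, so each has at most $n/h$ possible values. There are at most $2h$ pairs $(p,q)$ for each $h$. Therefore
\begin{equation}\label{eq-energy}
\#\{(a,b,c,d)\in[n]^4:ab=cd\}\le\sum_{h=1}^n2h\Big(\frac nh\Big)^2\le2n^2(1+\log n).
\end{equation}
So $\kappa_n\le2(1+\log n)/n$, which tends to zero and is summable along $n_j=\lceil\rho^j\rceil$. Propositions~\ref{prop-mean} and \ref{prop-var}(i) give \eqref{eq-goal}, and Proposition~\ref{prop-red} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-gen}]
By (C3) and Proposition~\ref{prop-mean}, $\E s_n(z)\to g(z)$. Since $\rho^j\le n_j\le2\rho^j$,
\[
\sum_{j\ge0}\min\Big(n_j,\frac{X^4}{n_j}\Big)\le\sum_{j:\,\rho^j\le X^2}2\rho^j+\sum_{j:\,\rho^j>X^2}\frac{X^4}{\rho^j}\le\frac{3\rho}{\rho-1}\,X^2 .
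\]
The right side has finite expectation. So Proposition~\ref{prop-var}(ii) gives the second half of \eqref{eq-goal}, and Proposition~\ref{prop-red} applies.
\end{proof}

\section{An example: quadratic maps}

The maps $S_\alpha(a,b)=a^2+b^2+\alpha ab$ are treated in \cite[Section 5]{QZ} for bounded entries. The change of variables used there, together with \eqref{eq-energy}, now covers all entries of finite variance.

\begin{corollary}
If $\alpha\ge0$, $\alpha\ne2$, and $X$ is a real random variable with $\Var(X)=1$, then almost surely $\widehat\mu(H_n^{S_\alpha}/\sqrt n)\to\gamma_{sc}$ weakly.
\end{corollary}

\begin{proof}
The map $S_\alpha$ is symmetric and strictly increasing in each variable. The equation $S_\alpha(a,b)=S_\alpha(c,d)$ is equivalent to
\[
(a+b+c+d)(a+b-c-d)=\lambda\,(c-d+a-b)(c-d-a+b),\qquad\lambda=\frac{2-\alpha}{2+\alpha}\ne0,
\]
and the four factors determine $(a,b,c,d)$. For real $l$, let $r(l)$ be the number of integer pairs in $[-4n,4n]^2$ with product $l$. By the Cauchy--Schwarz inequality, the number of solutions in $[n]^4$ is at most
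\[
\sum_{l\in\mathbb Z}r(\lambda l)\,r(l)\le\sum_{l\in\mathbb Z}r(l)^2=O(n^2\log n).
\]
The last step uses $r(0)=O(n)$ and \eqref{eq-energy} with $4n$ in place of $n$. Thus (C3) holds, and Theorem~\ref{thm-gen} applies.
\end{proof}

\end{document}
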